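# Exponentially Many Phases and Superpolynomially Long Prices in the Canonical Equilibrium of Sequential Auctions with Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Devanur and Malec constructed a canonical equilibrium for the sequential first-price auction of $k$ identical items to two bidders who have complete information and whose values far exceed their budgets. Its qualitative structure is simple for every $k$, but they gave its prices only for $k\le 3$, as piecewise linear functions of the budgets with 1, 3 and 7 phases. We prove two unconditional lower bounds that limit how far this explicit solution can be extended. First, the number of phases is $2^{\Theta(k)}$. Second, there are instances with at most $k$ items and integer budgets of $O(k^{1/8}\log k)$ bits in which the first price is a fraction with $2^{\Omega(k^{1/8})}$ bits. Hence no algorithm can print the exact canonical prices as fractions in polynomial time, even when $k$ is given in unary.

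## 1 Introduction

When bidders with budgets meet in a sequence of auctions, each payment changes the competition in all later rounds. A bidder may therefore bid only to make the winner pay more, and the credibility of that bid depends on the entire remaining game. This paper asks how complicated the resulting prices must be.

We use the model of Huang, Devanur and Malec (2012), henceforth HDM. Two agents with known budgets bid for $k$ identical items in successive first-price auctions. Their values are so large that they care first about the number of items won and only then about money. HDM single out one subgame perfect equilibrium, the *canonical equilibrium*, by a trembling-hand refinement. In it, prices never rise, and one agent completes her purchases before the other begins.

For $k\le3$, HDM also solve the game explicitly. They cut the range of budget ratios into intervals, called *phases*, and give a linear formula for each price in each phase. They observe that these tables grow quickly, but prove no lower bound. There is reason to hope for a small table in general: the items are identical, and only $O(k)$ winner sequences occur, apart from ties. We show that no small table exists, and that even a single entry can be too long to print.

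- The number of phases lies between $\Omega(2^{k/10}/k^{3/2})$ and $2^k-1$.
- With at most $k$ items and short integer budgets, the first price can need $2^{\Omega(k^{1/8})}$ bits.

**Number of Phases.** The lower bound also holds for the number of linear pieces of the revenue, of the last price, and of either agent's utility. So it cannot be avoided by changing the description of the strategies.

**Length of Prices.** For rational budgets the canonical prices are rational. The second bound says that their denominators can have superpolynomially many digits. In particular, no bid increment $1/q$ with $q\le 2^{\mathrm{poly}(k)}$ is fine enough to play the canonical equilibrium exactly in these instances.

Both results concern the exact canonical equilibrium, and the second is a worst-case statement. We make no claim about approximate prices, implicit representations, or other subgame perfect equilibria.

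### 1.1 Related Work

Pitchik and Schotter (1988) and Benoît and Krishna (2001) analyze two items with budgets. HDM, the closest work to ours, treat any number of items. Without budgets, Gale and Stegeman (2001) show that prices decline with two buyers, and Narayan, Prebet and Vetta (2019) show that this can fail with three. In the two-buyer model without budgets, backward induction needs only $O(k^2)$ additions and comparisons. To our knowledge, no superpolynomial lower bound of either of our kinds was known for the model of HDM.

Sequential auctions with budgets are related to the poorman bidding games of Lazarus et al. (1999), in which leftover money is worthless. Our recursion for slopes is their recursion for threshold ratios. Our construction of a curve from two smaller curves parallels the one that Avni et al. (2023) use for discrete thresholds. When bids are instead paid to the opponent, Meir, Kalai and Tennenholtz (2018) compute a distinguished equilibrium of binary general-sum games in polynomial time.

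Exponentially many linear pieces also arise in parametric linear programming (Murty, 1980) and in the Lasso (Mairal and Yu, 2012). Those proofs design the data of a hard instance. Here the only data are $k$ and two budgets.

We borrow two tools. One is the Cole–Hopf linearization of the discrete Burgers equation (Hirota, 1979; see also Levi and Scimiterna, 2011). The other is the use of resultants to bound cancellation in fractions (Hindry and Silverman, 2000). Halburd (2005) proposed the growth of numerators and denominators under a rational recursion as a test of integrability.

### 1.2 Techniques and Difficulties

We study the budget pairs at which the agent who buys last is left with exactly one unit of money. They form a convex polygonal curve, and each order in which the agents could win their shares produces a vertex. Different orders might produce the same vertex. To rule this out for many orders, we find a range of parameters in which successive rounds act on geometrically separated scales.

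The difficulty for the length of prices is cancellation, and it is a real one. The slopes obey a nonlinear recursion that can be linearized on a grid. We choose the budgets so that the game has two different slopes at a grid point, depending on the history, which breaks the linearization once in each row. We then use our freedom in placing the breaks to keep cancellation small.

**Organization.** Section 2 defines the model. Section 3 constructs the curves and states the theorems. Section 4 derives the bound on phases from one estimate and outlines the bound on prices. Section 5 lists open questions. The appendices contain all remaining proofs.

## 2 Preliminaries

**Problem definition.** Agent $i\in\{1,2\}$ has budget $B_i>0$ and value $v_i>2^k\max(B_1,B_2)$ per item, all commonly known. Her utility is the value of her items plus her unspent budget, and she cannot overspend. Each item is sold by a first-price sealed-bid auction. A bid $p+$ beats a bid $p$ and pays $p$. Equal bids are resolved by a fair coin.

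**Canonical equilibrium.** Let $U_i^{(k)}(B_i,B_{-i})$ be the canonical utility of agent $i$. Her utilities from winning and from losing the first item at price $p$ are
$$W_i(p)=v_i+U_i^{(k-1)}(B_i-p,B_{-i}),\qquad L_i(p)=U_i^{(k-1)}(B_i,B_{-i}-p).$$
Her *critical price* is the price below which $W_i>L_i$ and above which $W_i<L_i$. The agent with the higher critical price wins and pays the lower one. If the two are equal, both agents bid that price.

For $a+b=k$, define the *sector*
$$\mathcal S_{a,b}=\Big\{(x,y):\ \frac a{b+1}<\frac xy\le\frac{a+1}{b+1}\Big\},$$
where $x$ and $y$ are the two budgets, in either order. We use the following results.

**Theorem 2.1** (HDM, Theorem 3.5 and Propositions 3.1, 3.3, 4.2). *The canonical outcome is well defined and is a subgame perfect equilibrium. Let $a+b=k$.*

1. *If $\frac a{b+1}<\frac xy<\frac{a+1}b$, the agents with budgets $x$ and $y$ win $a$ and $b$ items respectively.*
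2. *An agent's utility is increasing in her own budget and non-increasing in the other budget.*
3. *In $\mathcal S_{a,b}$, the agent with budget $x$ wins the first $a$ items. The other agent wins the rest and pays, for each, the remaining budget of the first agent. Any ties can be resolved in this order without changing prices or utilities.*

We call the two agents in part 3 *early* and *late*. For $a\geq1$, the first price is the late agent's critical price.

**Definition 1.** Fix $B_2=1$. A *phase* is a maximal open interval of $B_1\in(0,1)$ on which the numbers of items won are constant and all $k$ prices are affine in $B_1$.

**Definition 2.** Scale a nonzero rational vector so that its entries are coprime integers. Its *height* $h$ is the base-2 logarithm of the largest absolute entry. The height of a number $r$ is that of $(r,1)$. The height of a polynomial, or of a tuple of polynomials, is that of the vector of all coefficients.

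### 2.1 Warm-up: Few-item cases

For $k=1$ there is one phase. According to the tables of HDM, the boundaries between phases are $\frac12,\frac23$ for $k=2$, and
$$\tfrac13,\ \tfrac38,\ \tfrac12,\ \tfrac23,\ \tfrac56,\ \tfrac9{10}$$
for $k=3$. Only $\frac13$ and $\frac23$ in the latter list are boundaries of sectors. At the other four ratios the winner sequence stays the same, and what changes is the threat behind a losing bid.

## 3 General Case

### 3.1 Curves of Constant Leftover

We define curves $\Gamma_{a,b}$ in the $(x,y)$-plane, each starting at the origin. Let $\Phi_{a,b}(t)$ be the $x$-coordinate of the point of $\Gamma_{a,b}$ with $x+y=t$.

The curve $\Gamma_{a,0}$ runs straight to $(a,1)$ and then continues along $y=1$ with $x$ increasing. For $b\ge1$, the curve $\Gamma_{a,b}$ is the graph $x=X_{a,b}(y)$, $y\ge0$, where
$$X_{0,b}(y)=\frac{\max(y-1,0)}b,\qquad X_{a,b}(y)=\Phi_{a,b-1}\big(y+X_{a-1,b}(y)\big).\tag{1}$$
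For $a,b\ge1$ and $(x,y)\in\Gamma_{a,b}$, put $p=x-X_{a-1,b}(y)$. By (1),
$$(x-p,y)\in\Gamma_{a-1,b}\qquad\text{and}\qquad(x,y-p)\in\Gamma_{a,b-1}.$$
We call these points the *children* of $(x,y)$. A *vertex* is a point at which a curve changes direction.

**Proposition 3.1.** *For $b\ge1$, the function $X_{a,b}$ is convex, non-decreasing and piecewise linear with rational coefficients. It equals $ay/(b+1)$ on $[0,1]$, has a breakpoint at $1$, and satisfies $X_{a,b}(b+1)=a+1$. For $a,b\ge1$ we have $p\ge0$, and a point is a vertex if and only if one of its children is. Consequently $\Gamma_{a,b}$ has at most $\binom{a+b}a$ vertices.*

It follows that $X_{a,b}(y)/y$ is strictly increasing for $y\geq 1$, and that the part of the curve in $\mathcal S_{a,b}$ is the part with $1<y\le b+1$. So each $(x,y)\in\mathcal S_{a,b}$ has a unique $s>0$ with $(x/s,y/s)\in\Gamma_{a,b}$. For $b=0$ this holds with $s=y$.

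**Proposition 3.2.** *For budgets $(x,y)\in\mathcal S_{a,b}$, the late agent's final budget is this number $s$. If $a,b\ge1$, the first price is $x-sX_{a-1,b}(y/s)$.*

By Theorem 2.1, for $b\ge1$ we then have
$$\text{last price}=\text{early agent's final budget}=\frac{y-s}b,\qquad \text{revenue}=x+(b-1)\frac{y-s}b.\tag{2}$$

For example, $\Gamma_{1,2}$ has vertices $(\frac13,1),(\frac12,\frac43),(1,2)$, with $x/y=\frac13,\frac38,\frac12$. The curve $\Gamma_{2,1}$ has vertices $(1,1),(\frac53,\frac32),(2,\frac53)$, with $y/x=1,\frac9{10},\frac56$. These agree with Section 2.1.

### 3.2 Lower Bounds for the Canonical Equilibrium

**Theorem 3.3.** *The canonical equilibrium with $k$ items has at most $2^k-1$ phases. For $k\ge299$ and $M=\lfloor (k+1)/20\rfloor$, it has at least*
$$\frac1{M+2}\binom{2M+2}{M+1}=\Omega\big(2^{k/10}/k^{3/2}\big)$$
*phases. The same lower bound holds for the number of linear pieces of the revenue, of the last price, and of either utility.*

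**Theorem 3.4.** *There are constants $c,C>0$ with the following property. For every sufficiently large $k$, some instance with at most $k$ items and integer budgets of at most $Ck^{1/8}\log k$ bits has a canonical first price of height at least $2^{ck^{1/8}}$. The same holds, possibly in another instance, for the last price and the revenue.*

**Dependencies.** Propositions 3.1 and 3.2 are proved in Appendix A. Both theorems use them together with Proposition 4.1, which is proved in Appendix B. Theorem 3.3 is proved in Section 4.2 and Theorem 3.4 in Appendix C.

## 4 Main Steps of the Proofs

### 4.1 Levels and Drift

The *level* of $(x,y)\in\Gamma_{a,b}$, for $b\geq1$, is $\lambda=y/(b+1)$. We regard the point as a state $(a,b,\lambda)$ in row $a$ and column $b$. Passing to the first child is a *down move*, to $(a-1,b,\lambda)$. For $b\ge2$, passing to the second child is a *left move*, to $(a,b-1,\lambda')$. The map $\lambda\mapsto\lambda'$ is an increasing bijection of $[0,\infty)$. We call $\lambda'-\lambda$ the *drift*.

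Fix integers $M\ge1$ and $N\ge17M$. We say that column $b=N-1+m$ has *offset* $m$. For $a,m\ge1$, put
$$w(a,m)=\frac{\binom{a+m-1}{a}}{N^2\,b\,\binom{a+b-1}{a-1}},\qquad I=\Big[\frac1N-\frac1{100N^2},\ \frac1N\Big].$$
For $a\le2M$ and $m\le M$, direct calculation gives
$$\frac{w(a+1,m)}{w(a,m)}=\frac{a(a+m)}{(a+1)(a+b)}\le\frac{a+m}{N+a+m}\le\frac3{20},\tag{3}$$
$$\frac{w(a,m+1)}{w(a,m)}=\frac{(a+m)b}{m(a+b)}\le1+\frac am.\tag{4}$$

**Proposition 4.1.** *Let $1\le a\le2M$, $1\le m\le M$ and $\lambda\le1/N$. The drift at $(a,N-1+m,\lambda)$ lies in $[0,\frac43w(a,m)]$. If $\lambda\in I$, it is at least $\frac23w(a,m)$.*

Let $\pi$ be a path of down and left moves that starts in this range at $(a,b)$ and first reaches row 0 in column $N-1$. Its *threshold* $\theta(\pi)$ is the starting level for which the final level is $1/N$. The state $(0,N-1,1/N)$ is a vertex, so $(a,b,\theta(\pi))$ is a vertex by Proposition 3.1.

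A left move sends level $1/N$ to a level at least $1/N$, and is increasing. Tracing $\pi$ backward therefore shows that all its levels are at most $1/N$. Moreover,
$$\theta(\pi)=\frac1N-(\text{total drift along }\pi).$$
If two paths agree on their left moves up to a given offset, those moves have the same drifts.

### 4.2 Number of Phases

*Proof of Theorem 3.3.* **Upper bound.** Up to finitely many points, the ratios $B_1/B_2\in(0,1)$ are covered by the $k+1$ sectors. We take $x=B_1$ if $a\le b$ and $x=B_2$ otherwise. The sectors with $a=0$ and $a=k$ together cover $(0,1/k)$. This lies in one phase, because the richer agent buys every item at price $B_1$.

In any other sector, $\Gamma_{a,b}$ has at most $\binom ka$ segments. On the cone over a segment, $s$ is linear in $(x,y)$. The functions $X_{a',b}$ with $a'\le a$ are affine on the same range of $y/s$, by Proposition 3.1. Hence Proposition 3.2 and (2) make all prices linear on this cone. The total is at most $1+(2^k-2)$.

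**Lower bound.** Put $N=k+1-3M$, so that $N\geq 17M\ge255$. Start at $(a,b)=(2M,N-1+M)$. Consider the paths whose left move from offset $m$ is made in row $a_m$, where
$$1\le a_1<\dots<a_M,\qquad a_m\le2m.$$
Their number is the Catalan number in the theorem: $1,a_1+1,\dots,a_M+1$ are the positions of the up-steps of a Dyck path of length $2M+2$.

By (4) and then (3), we have $w(a_{m+1},m+1)\le\frac9{20}w(a_m,m)$. So the total drift from offsets $m,\dots,M$ is at most $\frac43\cdot\frac{20}{11}w(a_m,m)$. Since $w(1,1)=N^{-3}$, the drift of the whole path is below $2.5N^{-3}\le1/(100N^2)$. Thus all its levels lie in $I$.

Suppose two sequences first differ at $m$, with $a_m<a_m'$. Their drifts at smaller offsets agree. The remaining drift of the first path is at least $\frac23w(a_m,m)$. That of the second is at most
$$\frac43\cdot\frac{20}{11}\cdot\frac3{20}\,w(a_m,m)=\frac4{11}\,w(a_m,m).$$
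So the thresholds are distinct.

Since $I\subset(\frac1{b+1},1)$, they give distinct vertices inside $\mathcal S_{a,b}$. At each of them the linear formula for $s$ changes. By (2), so do the formulas for the last price, the revenue and both utilities. ∎

### 4.3 Length of Prices

We outline the argument of Appendix C. Suppose that the slopes $dx/dy$ at the two children of a point are $t_1$ and $t_2$. By (1), the slope at the point itself is
$$f(t_1,t_2)=\frac{(1+t_1)\,t_2}{1+t_2}.\tag{5}$$
We choose a level just above the threshold of a path with $R$ down moves. Along row $a$, the slopes that arise are then encoded by two polynomials $P_a^+$ and $P_a^-$.

In the next row, both polynomials are discrete antiderivatives of $P_a^+$. Their constants of integration have a value of $P_a^-$ in the denominator, so the heights would double if nothing canceled. We show that, among $\Theta(a^2)$ choices for the next down move, some choice multiplies the heights by essentially $3/2$. The construction fits within $O(R^8)$ items.

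## 5 Conclusion and future directions

The qualitative results of HDM hold for all $k$, but their explicit solution has no extension of polynomial size. Several questions remain.

- Is the number of phases $(2-o(1))^k$? Can the exponent $1/8$ in Theorem 3.4 be raised to 1?
- Our hard budget ratios are very close to ratios at which an item changes hands. How long are the prices at a typical ratio?
- Can the prices be approximated within $\epsilon$ in time polynomial in $k$, the length of the budgets and $\log(1/\epsilon)$?

## References

- G. Avni, T. Meggendorfer, S. Sadhukhan, J. Tkadlec and Đ. Žikelić. Reachability poorman discrete-bidding games. arXiv:2307.15218, 2023.
- J.-P. Benoît and V. Krishna. Multiple-object auctions with budget constrained bidders. *Review of Economic Studies* 68, 2001.
- I. Gale and M. Stegeman. Sequential auctions of endogenously valued objects. *Games and Economic Behavior* 36, 2001.
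- R. Halburd. Diophantine integrability. *Journal of Physics A* 38, 2005.
- M. Hindry and J. Silverman. *Diophantine Geometry: An Introduction*. Springer, 2000.
- R. Hirota. Nonlinear partial difference equations V. *Journal of the Physical Society of Japan* 46, 1979.
- Z. Huang, N. Devanur and D. Malec. Sequential auctions of identical items with budget-constrained bidders. arXiv:1209.1698, 2012.
- A. Lazarus, D. Loeb, J. Propp, W. Stromquist and D. Ullman. Combinatorial games under auction play. *Games and Economic Behavior* 27, 1999.
- D. Levi and C. Scimiterna. Linearizability of nonlinear equations on a quad-graph by a point, two points and generalized Hopf–Cole transformations. *SIGMA* 7, 2011.
- J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.
- R. Meir, G. Kalai and M. Tennenholtz. Bidding games and efficient allocations. *Games and Economic Behavior* 112, 2018.
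- K. Murty. Computational complexity of parametric linear programming. *Mathematical Programming* 19, 1980.
- V. Narayan, E. Prebet and A. Vetta. The declining price anomaly is not universal in multi-buyer sequential auctions (but almost is). arXiv:1905.00853, 2019.
- C. Pitchik and A. Schotter. Perfect equilibria in budget-constrained sequential auctions: an experimental study. *RAND Journal of Economics* 19, 1988.

## Appendix A. The Curves Describe the Equilibrium

*Proof of Proposition 3.1.* We induct on $a+b$, starting from
$$\Phi_{a,0}(t)=\max\Big(\frac{at}{a+1},\,t-1\Big),\qquad\Phi_{0,b}(t)=\frac{\max(t-1,0)}{b+1}.$$
A slope $\tau$ of $X$ corresponds to the slope $\tau/(1+\tau)$ of $\Phi$. So each $\Phi$ is convex with slopes in $[0,1]$, and its slopes are positive when $a\ge1$.

Let $a,b\geq1$ and $t=y+X_{a-1,b}(y)$. The one-sided slopes of $X_{a,b}$ are $\Phi_{a,b-1}'(t)\,(1+X_{a-1,b}'(y))$. Both factors are positive and non-decreasing. This proves convexity and the statement on vertices. Each child determines its parent, so the count of vertices follows from Pascal's rule. Rationality is preserved by (1).

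For $y\le1$ the second child is $(\frac{ay}{b+1},\frac{by}{b+1})$, and for $y=b+1$ it is $(a+1,b)$. This gives the stated values. The breakpoint at 1 is inherited from the first child.

To obtain $p\ge0$, add to the induction hypothesis that $\Phi_{a,b}$ is non-decreasing in $a$ and non-increasing in $b$. Then $\Phi_{a-1,b}\le\Phi_{a-1,b-1}\le\Phi_{a,b-1}$, so $p=\Phi_{a,b-1}(t)-\Phi_{a-1,b}(t)\ge0$. The added hypothesis is preserved because
$$\Phi_{a-1,b}(t+p)\le\Phi_{a-1,b}(t)+p=\Phi_{a,b}(t+p)=\Phi_{a,b-1}(t)\le\Phi_{a,b-1}(t+p).\qquad∎$$

*Proof of Proposition 3.2.* The late agent keeps $y-bx$ if $a=0$ and $y$ if $b=0$, as claimed. Let $a,b\ge1$ and induct on $a+b$. Change the unit of money so that $s=1$, and let $p=x-X_{a-1,b}(y)$. Write $v,W,L$ for the late agent's value, winning utility and losing utility.

The first child lies in $\mathcal S_{a-1,b}$, so $L(p)=bv+1$ by induction. It suffices to show that $p$ is the late agent's critical price. The second child has coordinate sum at most $a+b+1$, which leaves two cases.

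**Case 1: it lies in $\mathcal S_{a,b-1}$.** Then $W(p)=bv+1=L(p)$ by induction, so $p$ is critical.

**Case 2: it lies on the initial segment.** Then $x/(y-p)=a/b$ and $y-p\le1<y$. Apply parts 1 and 2 of Theorem 2.1. For $p'$ slightly below $p$, winning gives the late agent $b+1$ items in total and losing gives him $b$. Thus $W(p')>L(p')$. For $p'$ slightly above $p$, winning gives him $b$ items, so
$$W(p')\le bv+y-p'<bv+1=L(p)\le L(p').$$
Again $p$ is critical. ∎

## Appendix B. The Drift Estimate

Put $Z_{a,b}(\lambda)=X_{a,b}((b+1)\lambda)-a\lambda$. This function is nonnegative and non-decreasing, and it vanishes for $\lambda\le1/(b+1)$.

Let $a\ge1$ and $b\ge2$. The two children have equal coordinate sums, and the second has the same $x$-coordinate as its parent. Therefore
$$(a+b)\lambda'+Z_{a,b-1}(\lambda')=(a+b)\lambda+Z_{a-1,b}(\lambda),\tag{6}$$
$$Z_{a,b}(\lambda)=Z_{a,b-1}(\lambda')+a(\lambda'-\lambda)=Z_{a-1,b}(\lambda)-b(\lambda'-\lambda).\tag{7}$$
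In particular,
$$(a+b)Z_{a,b}(\lambda)=aZ_{a-1,b}(\lambda)+bZ_{a,b-1}(\lambda').\tag{8}$$

**Lemma B.1.** *For $\lambda\le\frac12$, we have $0\le\lambda'-\lambda\le Z_{a-1,b}(\lambda)/b\le Z_{0,b}(\lambda)/b$.*

*Proof.* We prove by induction that $Z_{a,b-1}\le Z_{a,b}\le Z_{a-1,b}$ at $\lambda$. Note that $Z_{0,b}(\lambda)=\max(\lambda-\frac{1-\lambda}b,0)$ is non-decreasing in $b$.

First, $Z_{a,b-1}(\lambda)\le Z_{a-1,b}(\lambda)$. For $b=2$ the left side is zero, and otherwise $Z_{a-1,b-1}(\lambda)$ lies between the two sides. Now (6) gives $\lambda'\ge\lambda$, and (7) gives all the other inequalities. ∎

**Lemma B.2.** *Let $N_0=N-M$. If $N\ge200M^2$, we may instead take $N_0=N-1$. Start a path at level at most $1/N$ and offset between $0$ and $M$, and stop it on reaching row $0$ or column $N_0-1$. Then all its levels are below $1/N_0$.*

*Proof.* Put $j=N+M-N_0$. There are at most $j$ left moves. While the level is below $1/N_0$, Lemma B.1 bounds each drift by $j/N_0^3$. So it suffices that $j^2/N_0^3<1/N_0-1/N$. In the two cases this reads $4MN<(N-M)^2$ and $(M+1)^2N<(N-1)^2$, and both hold. ∎

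**Lemma B.3.** *Let $0\le a\le2M$, $1\le m\le M$ and $b=N-1+m$. Put*
$$F(a,m)=\frac{1}{N^{2}}\binom{a+m}{a+1}\Big/\binom{a+b}a .$$
*Then $Z_{a,b}(\lambda)\le\frac43F(a,m)$ for $\lambda\le1/N$, and $Z_{a,b}(\lambda)\ge\frac9{10}F(a,m)$ for $\lambda\in I$.*

*Proof.* We compare (8) with the recursion that ignores drift. Let $N_0=N-M$. On $[0,1/N_0]$ define $Y_{0,b}=Z_{0,b}$, $Y_{a,N_0-1}=0$, and
$$(a+b)Y_{a,b}=aY_{a-1,b}+bY_{a,b-1}.\tag{9}$$
An array satisfies (9) exactly when its product with $\binom{a+b}a$ satisfies Pascal's rule. The slopes of $Y_{0,b}$ lie in $[0,\frac{17}{16}]$. Hence, for $N_0\le b\le N-1+M$, the slopes of $Y_{a,b}$ are nonnegative and at most
$$\frac{17}{16}\cdot\frac{\binom{a+b-N_0}a}{\binom{a+b}a}=\frac{17}{16}\prod_{l=1}^a\frac{b-N_0+l}{b+l}\le\frac{17}{16}\,5^{-a}=:\sigma_a.$$
Define $K_a$ by $1/K_a=1-\sum_{i=1}^a\sigma_i/i$. Since $\frac{17}{16}\ln\frac54<\frac14$, we have $1\le K_a\le\frac43$.

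We claim that $Y_{a,b}(\lambda)\le Z_{a,b}(\lambda)\le K_aY_{a,b}(\lambda)$ at every state with $a\le 2M$ on the paths of Lemma B.2. This is clear where the paths stop, and we induct on $a+b$. The lower bound follows from (8) and $\lambda'\ge\lambda$. For the upper bound, Lemma B.1 gives
$$bZ_{a,b-1}(\lambda')\le K_abY_{a,b-1}(\lambda')\le K_a\big(bY_{a,b-1}(\lambda)+\sigma_aZ_{a-1,b}(\lambda)\big).$$
Substituting in (8),
$$(a+b)Z_{a,b}(\lambda)\le(a+K_a\sigma_a)K_{a-1}Y_{a-1,b}(\lambda)+K_abY_{a,b-1}(\lambda).$$
Since $(a+K_a\sigma_a)K_{a-1}=aK_a$, the claim follows.

Finally, $F$ satisfies (9) with $F(a,0)=0$ and $F(0,m)=m/N^2$. For $\lambda\le1/N$, we have $Y_{a,N-1}(\lambda)=0$ and $Y_{0,b}(\lambda)\le m/(Nb)\le F(0,m)$. For $\lambda\in I$, the bound $b+1\le\frac{18}{17}N$ gives $Y_{0,b}(\lambda)\ge(\frac{17}{18}-\frac1{100})F(0,m)$. These comparisons extend to all rows by (9). ∎

*Proof of Proposition 4.1.* By (7), the drift is $(Z_{a-1,b}(\lambda)-Z_{a,b}(\lambda))/b$. Also $w(a,m)=F(a-1,m)/b$. Lemmas B.1 and B.3 give the first assertion. For $\lambda\in I$, Lemma B.3 and (3) show that the drift is at least $(\frac9{10}-\frac43\cdot\frac3{20})w(a,m)\ge\frac23w(a,m)$. ∎

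## Appendix C. Proof of Theorem 3.4

### C.1 Notation

Let $R$ be a large integer, and set
$$\Delta=100R^3+R,\quad M=(R+1)\Delta,\quad N=200M^2,\quad b_0=N-1+R\Delta,\quad g=(2N)^{-R-3}.$$
The definition of $w$ gives $w(a,m)\ge(2N)^{-a-2}$ for $a\le R$ and $m\le M$.

Encode a path from $(R,b)$ to row 0 by $u=(u_1\le\dots\le u_R)$, where $u_a$ is the column of its down move from row $a$. We order paths lexicographically, comparing $u_1$ first.

We will choose a path $e$ with
$$e_1=N-1,\qquad 100(a-1)^3<e_a-b_0\le100a^3\quad(2\le a\le R),\tag{10}$$
and a column $b$ with $e_R\le b\le e_R+R$. This column has offset at most $M$.

### C.2 The Slope Next to a Threshold

Fix any such $e$ and $b$.

**Lemma C.1.** *Let $u$ be a path from $(R,b)$ with $u_1=N-1$. If $u<e$, then $\theta(u)\ge\theta(e)+g$. If $u>e$, then $\theta(u)\le\theta(e)-g$.*

*Proof.* The total drift of any such path is at most $\frac43\sum_{m\le M} w(1,m)\le\frac43M^2/N^3<1/(100N^2)$. So all its levels lie in $I$.

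Rename the two paths $v<v'$, and let $i\ge2$ be the first index at which they differ. Let $\mu$ be the offset of $v_i'$. Since $v_i'\ge e_i>b_0$, we have $\mu>R\Delta$.

The drifts agree in columns up to $v_i$. In columns $v_i+1,\dots,v_i'$, the path $v'$ moves left in row $i-1$. In all columns beyond $v_i$, the path $v$ moves left in rows at least $i$. By Proposition 4.1 and (3), $v'$ has the larger drift in every column strictly between $v_i$ and $v_i'$. Hence
$$\theta(v)-\theta(v')\ge\frac23w(i-1,\mu)-\frac43\sum_{m=\mu}^Mw(i,m).$$
The sum has at most $\Delta$ terms. By (4) and (3), each is at most
$$(1+1/\Delta)^\Delta\, w(i,\mu)\le\frac{6M}N\,w(i-1,\mu).$$
Since $8\Delta M/N\le0.04$, the difference is at least $\frac12w(i-1,\mu)\ge g$. ∎

Define two sequences for each row. Put $\tau_0^+(\beta)=1/\beta$ and $\tau_0^-(\beta)=0$. For $a\ge1$, put $\tau_a^\pm(N-2)=a/(N-1)$, and for $\beta\ge N-1$ put
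$$\tau_a^\pm(\beta)=f\big(\tau_{a-1}^{\varepsilon}(\beta),\,\tau_a^\pm(\beta-1)\big),\qquad
\varepsilon=\begin{cases}-&\beta<e_a,\\ \pm&\beta=e_a,\\ +&\beta>e_a.\end{cases}\tag{11}$$
For $a\ge1$ these sequences are positive and depend on $e$ only through $e_1,\dots,e_a$.

**Lemma C.2.** *The interval $J=(\theta(e),\theta(e)+g)$ is contained in $I$. At all levels in $J$, the function $X_{R,b}$ has slope $\tau_R^+(b)$.*

*Proof.* We saw that $\theta(e)\in I$. Lemma C.1 with $u=(N-1,\dots,N-1)$ gives $\theta(e)+g\le1/N$, so $J\subset I$.

Fix $\lambda\in J$. Expand $(R,b,\lambda)$ into the binary tree of its descendants, stopping at row 0 or column $N-2$. The leaves are of three kinds.

- A leaf in row $a$ and column $N-2$ has level below $1/(N-1)$, by Lemma B.2. Its slope is $a/(N-1)$.
- A leaf in row 0 with $u_1\ge N$ has level at least $\lambda>1/(N+1)$. Its slope is $1/u_1$.
- A leaf in row 0 with $u_1=N-1$ has slope $1/u_1$ if $\lambda>\theta(u)$, and slope 0 if $\lambda<\theta(u)$.

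By Lemma C.1, no leaf is a vertex, and a leaf in row 0 has slope $1/u_1$ if $u\ge e$ and slope 0 otherwise.

At a tree node in row $a$, the entries $u_{a+1},\dots,u_R$ are already fixed. Give the node sign $+$ if $(u_{a+1},\dots,u_R)\ge(e_{a+1},\dots,e_R)$, and sign $-$ otherwise. The root has sign $+$. A left move keeps the sign, and a down move produces the sign $\varepsilon$ of (11). By (5) and induction from the leaves, a node at $(a,\beta)$ with sign $\pm$ has slope $\tau_a^\pm(\beta)$. ∎

### C.3 Encoding the Slopes by Polynomials

Write $\nabla P(\beta)=P(\beta)-P(\beta-1)$. A polynomial $P$ *represents* a sequence $t$ *from $j$ on* if $P(\beta)>0$ for integers $\beta\ge j-1$ and $1+t(\beta)=P(\beta)/P(\beta-1)$ for integers $\beta\ge j$. The next lemma is the discrete Cole–Hopf substitution.

**Lemma C.3.** *Let $P$ represent $t$ from $j$ on. Let $t'$ be positive, with $t'(\beta)=f(t(\beta),t'(\beta-1))$ for $\beta\ge j$. Then there is a polynomial $G$ with $\nabla G=P$ and*
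$$G(\beta)=P(\beta)\big(1+1/t'(\beta)\big)\qquad(\beta\ge j-1).$$
*Equivalently, $G(\beta-1)=P(\beta)/t'(\beta)$, so $G$ represents $t'$ from $j-1$ on.*

*Proof.* Choose the constant in $G$ so that the formula holds at $j-1$. For $\beta\ge j$, equation (5) and induction give
$$P(\beta)/t'(\beta)=P(\beta-1)\big(1+1/t'(\beta-1)\big)=G(\beta-1).$$
Add $P(\beta)$ to both sides. ∎

The polynomial $P_0^+(\beta)=\beta+1$ represents $\tau_0^+$. Applying Lemma C.3 with $j=e_a+1$ gives rational polynomials $P_a^\pm$ of degree $a+1$. They represent $\tau_a^\pm$ from $e_a$ on and satisfy
$$\nabla P_a^\pm=P_{a-1}^+,\qquad P_a^\pm(e_a-1)=P_{a-1}^+(e_a)/\tau_a^\pm(e_a).\tag{12}$$

For $a\geq 1$ we also continue $\tau_a^-$ through two more rows. Define
$$\omega_a(\beta)=f\big(\tau_a^-(\beta),\omega_a(\beta-1)\big),\qquad\omega_a'(\beta)=f\big(\omega_a(\beta),\omega_a'(\beta-1)\big),$$
starting from $\omega_a(N-2)=\frac{a+1}{N-1}$ and $\omega_a'(N-2)=\frac{a+2}{N-1}$. Lemma C.3 gives polynomials with $\nabla Q_a=P_a^-$ and $\nabla V_a=Q_a$ such that
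$$Q_a=P_a^-\cdot(1+1/\omega_a),\qquad V_a=Q_a\cdot(1+1/\omega_a')\qquad\text{at all integers }\beta\ge e_a-1.$$
The polynomials $P_a^\pm,Q_a,V_a$ depend on $e$ only through $e_1,\dots,e_a$.

Let $\xi=e_{a+1}$. For $\beta<\xi$ we have $\tau_{a+1}^\pm(\beta)=\omega_a(\beta)$, and hence $\omega_{a+1}(\beta)=\omega_a'(\beta)$. So (11) and (12) yield
$$P_{a+1}^+(\xi-1)=Q_a(\xi-1)\frac{P_a^+(\xi-1)}{P_a^-(\xi-1)},\qquad P_{a+1}^-(\xi-1)=Q_a(\xi-1)\frac{P_a^+(\xi)}{P_a^-(\xi)}.\tag{13}$$
Multiplying the second identity by $1+\frac1{\omega_{a+1}(\xi-1)}=\frac{V_a(\xi-1)}{Q_a(\xi-1)}$ gives
$$Q_{a+1}(\xi-1)=V_a(\xi-1)\frac{P_a^+(\xi)}{P_a^-(\xi)}.\tag{14}$$

**Lemma C.4.** *For every $a\ge1$, the difference $P_a^+-P_a^-$ is a nonzero constant. The polynomials $P_1^-$ and $Q_1$ have no common complex root.*

*Proof.* Write $n=\beta+1$. From (12),
$$P_1^\pm=\frac{n(n+1)+N(N\mp1)}2,\qquad Q_1=\frac{n(n+1)(n+2)}6+\frac{N(N+1)}2\,n+\text{const}.\tag{15}$$
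So $P_1^+-P_1^-=-N$. If $P_a^+-P_a^-=\delta\neq0$, then by (13) the next difference is
$$\delta\, Q_a(\xi-1)\Big(\frac1{P_a^-(\xi-1)}-\frac1{P_a^-(\xi)}\Big).$$
This is nonzero because $\tau_a^-(\xi)>0$.

The roots of $P_1^-$ are not real. At such a root, $Q_1$ equals $N(N+1)n/3$ plus a real constant, so it does not vanish. ∎

### C.4 Bounding Cancellation

We use three immediate properties of heights.

- Passing to a nonzero subvector does not increase height.
- The vector of all products $u_iv_j$ has height $h(u)+h(v)$.
- An integer matrix with absolute row sums at most $C$ increases height by at most $\log C$.

**Lemma C.5.** *Let $A=(A_0,\dots,A_r)$ be rational polynomials of degree at most $D$ with no common complex root, and let $A_0$ be nonconstant. Let $1\le r\le D<E$. Then all but at most $9D^2$ integers $\xi\in[1,E]$ satisfy*
$$h\big(A_0(\xi),\dots,A_r(\xi)\big)\ge\tfrac34h(A)-O(E\log E),$$
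*with an absolute implied constant.*

*Proof.* Scale $A$ so that its coefficients are coprime integers, with largest absolute value $H$. Let $q(\xi)=\gcd_iA_i(\xi)$.

Take any $D+1$ distinct integers $\xi_j\in[1,E]$. The product $\prod_{l\ne j}(\xi_j-\xi_l)$ divides $(\xi_j-1)!\,(E-\xi_j)!$, and hence divides $E!$. Lagrange interpolation therefore gives
$$E!\,A_i=\sum_jA_i(\xi_j)\Lambda_j,\tag{16}$$
where each $\Lambda_j$ has integer coefficients of absolute value at most $E!\,(E+1)^D$. This has two consequences.

(a) All but at most $D$ values of $\xi$ satisfy $\max_i|A_i(\xi)|\ge H/\big((D+1)(E+1)^D\big)$.

(b) The gcd of $q(\xi)$ over any $D+1$ values of $\xi$ divides $E!$. So each prime divides $q'(\xi)=q(\xi)/\gcd(q(\xi),E!)$ for at most $D$ values of $\xi$.

At each root of $A_0$, the sum $\sum_{i\ge1}t^{i-1}A_i$ vanishes for at most $r-1$ values of $t$. So some integer $t\in[1,rD]$ makes this sum coprime to $A_0$. Their resultant $\rho$ is a nonzero integer, and the Sylvester determinant gives
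$$|\rho|\le\big(2D(rD)^rH\big)^{2D}.$$
The resultant is a combination of the two polynomials with multipliers in $\mathbb Z[\xi]$, so every $q(\xi)$ divides $\rho$. By (b), $\prod_\xi q'(\xi)$ divides $\rho^D$. Hence at most $8D^2$ values of $\xi$ have $q'(\xi)>|\rho|^{1/(8D)}$. All the others satisfy
$$q(\xi)\le E!\,\big(2D(rD)^rH\big)^{1/4}.$$
The height in question is $\log\big(\max_i|A_i(\xi)|/q(\xi)\big)$, so (a) completes the proof. ∎

### C.5 Growth of Heights

From now on we write all polynomials in the variable $z=\beta-b_0$, and measure their heights in this variable. Equations (13) and (14) remain valid with $\xi=e_{a+1}-b_0$. Put $h_a=\min\big(h(P_a^+),h(P_a^-)\big)$.

**Lemma C.6.** *For large $R$, some $e$ satisfying (10) has $h_R\ge(3/2)^R$.*

*Proof.* We choose the entries of $e$ in order, keeping $P_a^-$ and $Q_a$ coprime.

**Base case.** Coprimality holds by Lemma C.4. By (15), $2P_1^\pm$ is a monic integer polynomial in $z$ with constant term at least $N$. So $h_1\ge\log N$.

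**Inductive step.** Suppose $e_1,\dots,e_a$ are chosen. Drop the subscript $a$, and put $d=a+1=\deg P^\pm$. There are $100(3d^2-3d+1)\ge175d^2$ candidates for $\xi$, all in $[1,100d^3]$.

Let $S(z)=\sum_{i=1}^{d+1}s_iz^i$ satisfy $\nabla S=P^+$. By (13), $P_{a+1}^\pm=S+c^\pm(\xi)$, where
$$c^+(\xi)=Q(\xi-1)\frac{P^+(\xi-1)}{P^-(\xi-1)}-S(\xi-1),\qquad c^-(\xi)=Q(\xi-1)\frac{P^+(\xi)}{P^-(\xi)}-S(\xi-1).$$
At a root $\zeta$ of $P^-$ we have $P^+(\zeta)\ne0$ by Lemma C.4. We also have $Q(\zeta-1)=Q(\zeta)\ne0$, by $\nabla Q=P^-$ and coprimality. So the rational functions $c^+$ and $c^-$ have reduced denominators $\Pi^+(\xi)=P^-(\xi-1)$ and $\Pi^-(\xi)=P^-(\xi)$.

*Most candidates increase the height.* The coefficient vector of $P_{a+1}^\pm$ is proportional to the value at $\xi$ of
$$A^\pm=\big(s_{d+1}\Pi^\pm,\ \dots,\ s_1\Pi^\pm,\ c^\pm\Pi^\pm\big).$$
These polynomials have degree at most $2d+1$ and no common root. By the three properties of heights,
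$$h(A^\pm)\ge h(S)+h(\Pi^\pm)\ge h(P^+)+h(P^-)-O(d).$$
The last step holds because $\nabla$ and a shift by 1 act on coefficients by integer matrices with absolute row sums $2^{O(d)}$. By Lemma C.5, all but $18(2d+1)^2$ candidates give
$$h_{a+1}\ge\tfrac32h_a-C_0a^4,\tag{17}$$
where $C_0$ is an absolute constant.

*Most candidates preserve coprimality.* Fix $S_2$ with $\nabla S_2=S$. By (14), $Q_{a+1}(z)=S_2(z)+c^-(\xi)z+\eta(\xi)$, where
$$\eta(\xi)=V(\xi-1)\frac{P^+(\xi)}{P^-(\xi)}-S_2(\xi-1)-(\xi-1)c^-(\xi).$$
After multiplication by $P^-(\xi)$, both $P_{a+1}^-$ and $Q_{a+1}$ are polynomials in $(z,\xi)$. Their degrees in $z$ are $d+1$ and $d+2$, and their degrees in $\xi$ are at most $2d+2$. So their resultant in $z$ has degree at most $(2d+3)(2d+2)$ in $\xi$.

To see that it is not identically zero, let $\xi$ tend to a complex root of $P^-$. Since $P^-$ is the reduced denominator of $c^-$, we have $|c^-(\xi)|\to\infty$ and $\eta(\xi)=O(|c^-(\xi)|)$. Every root $z$ of $P_{a+1}^-$ satisfies $S(z)=-c^-(\xi)$, so $|z|\to\infty$. At these roots,
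$$Q_{a+1}(z)=S_2(z)-zS(z)+O(|S(z)|)=s_{d+1}\Big(\frac1{d+2}-1\Big)z^{d+2}+O(|z|^{d+1}),$$
which is eventually nonzero. Thus the resultant is a nonzero polynomial. As $P^-(\xi)>0$ at every candidate, at most $(2d+3)(2d+2)$ candidates destroy coprimality.

For $d\ge2$, we have excluded at most $18(2d+1)^2+(2d+3)(2d+2)\le123d^2$ candidates, so one remains. Iterating (17),
$$h_R\ge(3/2)^{R-1}\Big(\log N-C_0\sum_{a\ge1}a^4(2/3)^a\Big).$$
The series converges and $N\to\infty$ with $R$, which proves the lemma. ∎

### C.6 From Slopes to Prices

*Proof of Theorem 3.4.* Take $e$ from Lemma C.6. The $R+1$ numbers $1+\tau_R^+(b)$, for $e_R\le b\le e_R+R$, are the successive ratios of $R+2$ values of $P_R^+$, taken at points $z\in[1,\Delta]$. The vector of these values has height at most the sum of the heights of the ratios. Interpolation as in (16) gives
$$(3/2)^R\le h(P_R^+)\le\sum_{b=e_R}^{e_R+R}h\big(1+\tau_R^+(b)\big)+O(\Delta\log\Delta).$$
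So for large $R$ we can fix $b$ with $h(\tau_R^+(b))\ge1.4^R$.

By Lemma C.2 and Proposition 3.1, every $X_{a,b}$ with $0\le a\le R$ is affine at the levels in $J$. Write $X_{a,b}(y)=t_ay-\iota_a$ there, so that $t_0=1/b$ and $t_R=\tau_R^+(b)$. These levels correspond to an interval of $y$ inside $(1,2)$ of length at least $g$.

**Short budgets.** Convexity gives $t_a-\iota_a\le X_{a,b}(1)=a/(b+1)$. Together with Lemma B.3, this gives, for $\lambda\in J$,
$$g\le Z_{a,b}(\lambda)=\Big(t_a-\frac a{b+1}\Big)y-\iota_a\le\iota_a(y-1)\le\iota_a.$$
So $x/y=t_a-\iota_a/y$ ranges over an open subinterval of $(0,1)$ of length at least $g^2/4$. Let $y^*$ be the integer $12g^{-2}$. For each $1\le a\le R$, there is then an integer $x_a$ such that the budget pairs $(x_a,y^*)$ and $(x_a+1,y^*)$ both have their ratio in this interval.

Use these two pairs with $a+b$ items. This gives $2R$ instances, each with $O(R^8)$ items and budgets of $O(R\log R)$ bits.

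**Last price and revenue.** For these budgets, Proposition 3.2 gives $s=(t_ay-x)/\iota_a$. The two values of $s$ for $a=R$, together with the budgets, determine $t_R$ by a constant number of arithmetic operations. So one of them has height $\Omega(1.4^R)$. By (2), so do the last price and the revenue in that instance.

**First price.** By Proposition 3.2, the first price is
$$x-t_{a-1}y+\iota_{a-1}s=\alpha_ax+\gamma_ay,\qquad\alpha_a=1-\frac{\iota_{a-1}}{\iota_a},\quad\gamma_a=(1-\alpha_a)t_a-t_{a-1}.$$
Let $T$ be the largest height of a first price among the $2R$ instances. The two instances for row $a$ determine $\alpha_a$ and $\gamma_a$, so these numbers have height $O(T+R\log R)$. Since $\alpha_a\neq1$ and $t_a=(t_{a-1}+\gamma_a)/(1-\alpha_a)$,
$$h(t_a)\le h(t_{a-1})+O(T+R\log R).$$
Summing over $a$ gives $1.4^R\le h(t_R)=O(RT+R^2\log R)$. Hence $T=2^{\Omega(R)}$.

Finally, given $k$, take $R=\lfloor c_1k^{1/8}\rfloor$, with $c_1>0$ small enough that all these instances have at most $k$ items. ∎
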